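\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\vep{\varepsilon}
\def\ty{\mathsf{T}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{Asymptotic Normality of Extrapolation Estimators\\ at the True Regression Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For nonparametric regression with normal measurement error, the limit theorem of Song, Ayub and Shi concerns nonnegative values of the extrapolation variable and is centered at a smoothed surrogate of the regression function. This paper proves limit theorems at the value negative one, centered at the regression function itself. No extrapolation function is specified, and the covariate distribution is unknown and need not be smooth. For band-limited regression functions, a root-$n$ functional central limit theorem holds whenever the band limit is below the exponential type of the covariate distribution. Above this threshold, root-$n$ estimation is impossible even without measurement error. For a wider class of entire functions, and any covariate density bounded below near the point of interest, a second estimator is asymptotically normal after studentization. Its confidence intervals shrink with the best possible exponent, which is determined explicitly and equals $1/2$ for normal covariates.
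\end{abstract}
\end{frontmatter}

\section{Introduction}

Simulation extrapolation (SIMEX), due to \cite{cook}, corrects for measurement error by adding more of it. Suppose that we observe $n$ independent copies of $(Y,Z)$, where
\begin{equation}\label{model}
Y=g(X)+\vep,\qquad Z=X+U,\qquad E(\vep|X)=0,
\end{equation}
and $U\sim N(0,\sigma_u^2)$ is independent of $(X,Y)$. The variance $\sigma_u^2$ is known, and we choose units so that it equals one. SIMEX computes a naive estimator from the pseudo-data $Z+\sqrt\lambda V$, where $V$ is an independent standard normal variable, and continues the result from $\lambda\ge0$ to $\lambda=-1$. \cite{cmr} and \cite{sr} applied it to local polynomial smoothers.

\cite{song} removed the simulation step by taking the conditional expectation of the local linear criterion. Their main result (Theorems 4.2 and 4.3) concerns the resulting extrapolation (EX) estimator. It assumes, among other conditions, that $g$ and the density $f_X$ of $X$ are twice continuously differentiable, and it states that for $\lambda>0$
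\begin{equation}\label{source}
\sqrt n\,\{\hat g_n(x;\lambda)-\Gamma(\lambda)-h^2B(x;\lambda)+o(h^2)\}\Longrightarrow N(0,\Delta_{\lambda,\lambda}(x)),
\end{equation}
where $\Gamma(\lambda)=E(Y|Z+\sqrt\lambda V=x)$. The convergence is joint over finitely many $\lambda$, and the rate at $\lambda=0$ is $\sqrt{nh}$. Inference on $g(x)=\Gamma(-1)$ follows only if the form of $\Gamma$ is known. As those authors explain, it is not known in a nonparametric model.

Deconvolution methods aim at $g(x)$ directly. When $g$ has finitely many derivatives, their rate under normal errors is logarithmic and cannot be improved \citep{ft}. Normal limits for such estimators were obtained by \cite{fm} and \cite{dfc}, but under supersmooth errors the bias need not be negligible for inference; see \cite{gd} for a recent discussion. The confidence bands of \cite{ks} are for ordinary smooth errors. \cite{ct} obtained faster rates for a ratio estimator when both $f_X$ and $gf_X$ are supersmooth. The work closest to ours is \cite{bt}. They proved root-$n$ normality with an unknown $f_X$ for parametric families, such as polynomials and finite cosine sums, by correcting a smoothly weighted least squares criterion.

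In this paper we determine when the conclusion of (\ref{source}) can be had at $\lambda=-1$ for infinite-dimensional classes of regression functions. If $g$ has frequencies in $[-\Omega,\Omega]$, the answer is governed by a classical quantity of harmonic analysis, the exponential type $\ty(\mu)$ of the law $\mu$ of $X$. For $\Omega<\ty(\mu)$, the process $\sqrt n(\hat g-g)$ has a centered Gaussian limit (Theorem \ref{thmA}). For $\Omega>\ty(\mu)$, no estimator has this rate (Theorem \ref{thmB}). Light-tailed covariates are of the second kind. For them we prove a studentized limit theorem, again centered at $g(x)$, whose standard error has the optimal exponent (Theorems \ref{thmC} and \ref{thmD}). To our knowledge, the threshold, the exponent and the two limit theorems are new. We ask much more smoothness of $g$ than (\ref{source}) does, and by \cite{ft} some such condition is unavoidable at a polynomial rate. We ask no smoothness of $\mu$ or of the conditional variance.

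\section{Motivating Examples}

Write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, $\sinc s=(\sin s)/s$, and $F^\dagger(\omega)=\int e^{-i\omega s}F(s)ds$. For $\lambda\ge0$ and integrable $F$ and $F^\dagger$, the conditional expectation that replaces the simulation step is
\begin{equation}\label{D}
D_\lambda F(z)=EF(z+\sqrt\lambda V)=\frac1{2\pi}\int F^\dagger(\omega)e^{i\omega z-\lambda\omega^2/2}d\omega .
\end{equation}
If $F^\dagger(\omega)e^{\omega^2/2}$ is integrable, we may put $\lambda=-1$ on the right. With $D=D_{-1}$, Fubini's theorem gives
\begin{equation}\label{unb}
E\{DF(Z)\,|\,X,Y\}=F(X).
\end{equation}
This is the corrected score identity of \cite{stef} and \cite{naka}.

\subsection{A covariate density with a jump}

Let $g(s)=s$ and $x=0$, and let $f_X$ be bounded with one-sided limits $f_+\neq f_-$ at zero. A change of variable shows that
$$
\Gamma(\lambda)\sim\frac{f_+-f_-}{f_++f_-}\sqrt{\frac{2(1+\lambda)}\pi}\qquad\text{as }\lambda\downarrow-1 .
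$$
Thus no polynomial or rational extrapolant is correct, although $g$ is linear. The least squares equations, in contrast, are polynomials in $\lambda$. This suggests extrapolating the equations before solving them.

\subsection{A Cauchy covariate}

Let $X$ be standard Cauchy, and let $g$ be bounded with frequencies in $[-\Omega,\Omega]$. Choose a real $\psi$ such that $\psi^\dagger$ is smooth, compactly supported and equal to one near $[-\Omega,\Omega]$. Then
$$
g(x)=\int\psi(x-s)g(s)ds=E\{Yq(X)\},\qquad q(s)=\pi(1+s^2)\psi(x-s).
$$
Since $q^\dagger$ has compact support, $n^{-1}\sum_iY_iDq(Z_i)$ is unbiased for $g(x)$. It is root-$n$ consistent if $EY^2<\infty$, as happens for band-limited densities \citep{ik}. The example relies on $f_X$ being known and on $1/f_X$ being a polynomial. The next section dispenses with both.

\section{Extrapolation Estimation Procedures}

\subsection{Band-limited smoother}

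Let $PW_a$ be the Hilbert space of real functions in $L^2(\R)$ whose Fourier transforms vanish outside $[-a,a]$. Its members are bounded and extend to entire functions of exponential type at most $a$. Its reproducing kernel is $\psi_x(s)=(a/\pi)\sinc(a(s-x))$.

Suppose that $g$ has exponential type at most $\Omega$, grows at most like $|s|^d$ on $\R$, and is to be estimated on a compact interval $I$. Fix $b>a>\Omega$. Let $K(s)=\sinc^{d+1}(\eta_0s)$, where $\eta_0>0$ is so small that $(d+1)\eta_0\le a-\Omega$ and $K$ has no zero in $I$. By the Paley--Wiener theorem, $K$ and $u=Kg$ belong to $PW_a$. We estimate $u$ from the equations
$$
E[\{YK(X)-u(X)\}q(X)]=0,\qquad q\in PW_b,
$$
extrapolated by (\ref{D}). Define $S_z:PW_a\to PW_b$ by
\begin{equation}\label{Sz}
\langle S_zv,q\rangle=D(vq)(z)=\frac1{4\pi^2}\int_{-a}^a\!\int_{-b}^bv^\dagger(\omega)q^\dagger(\xi)e^{i(\omega+\xi)z+(\omega+\xi)^2/2}\,d\xi\,d\omega .
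\end{equation}

\medskip\hrule\medskip
\noindent{\bf EX Algorithm of the Band-Limited Smoother}
\begin{enumerate}
\item[(1)] Compute $\hat S=n^{-1}\sum_iS_{Z_i}$ and $\hat T=n^{-1}\sum_iY_iS_{Z_i}K$.
\item[(2)] Let $\hat u=(\hat S^*\hat S+n^{-1})^{-1}\hat S^*\hat T$, the minimizer of $n\|\hat Sv-\hat T\|^2+\|v\|^2$ over $PW_a$. Put $\hat g=\hat u/K$ on $I$.
\item[(3)] With $\hat q_x=(\hat S\hat S^*+n^{-1/2})^{-1}\hat S\psi_x$, estimate the variance by
$$
\hat\Delta(x)=\frac1{nK^2(x)}\sum_{i=1}^n\langle S_{Z_i}(Y_iK-\hat u),\hat q_x\rangle^2 .
$$
\end{enumerate}
\hrule\medskip

Step (2) is Tikhonov regularization with an estimated operator, as in instrumental regression \citep{dffr}. The regularization parameter is simply $1/n$.

\subsection{Local polynomial smoother}

Here we move the origin to the point of interest, so that the target is $g(0)$. We keep the normal kernel of \cite{song}, but fix a bandwidth $h>1$ and let the degree grow. Put
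$$
L=\log n,\qquad k=\lfloor L/\sqrt{\log L}\rfloor,\qquad N=e^{\sqrt{kL}},\qquad \pi_j(s)=(s/\sqrt k)^j .
$$
With $r_\lambda=h^2/(h^2+\lambda)$, the product formula for normal densities gives
\begin{equation}\label{mom}
D_\lambda(\pi_j\phi_{h^2})(z)=\phi_{h^2+\lambda}(z)\,E\pi_j\big(r_\lambda z+\sqrt{\lambda r_\lambda}\,V\big).
\end{equation}
Only even powers of the square root survive the expectation. Both sides are therefore analytic in $\lambda>-h^2$, and the identity holds at $\lambda=-1$. Let $A_z$ be the symmetric matrix with entries $D(\pi_{i+j}\phi_{h^2})(z)$, $0\le i,j\le k$. Let $e_0=(1,0,\ldots,0)^T$ and $\Lambda=\mathrm{diag}(k^{-j(1/2-\gamma)})_{j=0}^k$, where $\gamma$ is the smoothness index in condition C3 below. We write $|\cdot|$ for the Euclidean norm.

\medskip\hrule\medskip
\noindent{\bf EX Algorithm of the Local Polynomial Smoother}
\begin{enumerate}
\item[(1)] Let $\tilde A$ and $\tilde t$ be the averages of $A_{Z_i}$ and $Y_iA_{Z_i}e_0$ over $i\le n/2$.
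\item[(2)] Let $\tilde\theta$ minimize $n|\tilde A\vartheta-\tilde t|^2+|\Lambda^{-1}\vartheta|^2$ over $\vartheta\in\R^{k+1}$.
\item[(3)] Let $w$ be a shortest vector satisfying $N\sqrt n\,|\Lambda(e_0-\tilde Aw)|\le|w|$.
\item[(4)] For $i>n/2$ put $\zeta_i=\tilde\theta_0+w^TA_{Z_i}(Y_ie_0-\tilde\theta)$. Let $\check g$ be the mean of these $\zeta_i$, and let $\widehat{\rm se}$ be the usual standard error of that mean.
\end{enumerate}
\hrule\medskip

The Appendix shows that step (3) is always feasible. For a fixed degree, corrected moment equations are the adjusted least squares of \cite{cs}. Choosing weights by balancing worst-case bias against variance follows \cite{don}, and the correction in step (4) is in the spirit of \cite{jm}.

\section{Asymptotic Theory of the EX Algorithms}

The exponential type of $\mu$ is
$$
\ty(\mu)=\inf\{a>0:\ PW_a\text{ is dense in }L^2(\mu)\},\qquad\inf\emptyset=\infty .
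$$
Density fails exactly when $v\,d\mu$ has a Fourier transform vanishing on $[-a,a]$ for some nonzero $v\in L^2(\mu)$. \cite{polt} gave a general formula for the type. Three cases illustrate it.
\begin{itemize}
\item If the absolutely continuous part of $\mu$ has a density $f$ with $\int(1+s^2)^{-1}\log f(s)ds>-\infty$, then $\ty(\mu)=\infty$ \citep{krein}. This covers all Student laws, and every density bounded below by $c\exp(-|s|^p)$ with $p<1$, however irregular.
\item If $\mu$ is carried by the integers and $\mu\{j\}\ge c(1+|j|)^{-p}$ for some $p$, then $\ty(\mu)=\pi$. To construct $v$ for $a<\pi$, use the Fourier coefficients of a smooth periodic function vanishing on $[-a,a]$.
\item If $Ee^{c|X|}<\infty$ for some $c>0$, then $\ty(\mu)=0$, because the Fourier transform of $v\,d\mu$ is analytic.
\end{itemize}

The first theorem uses two conditions.
\begin{itemize}
\item[] C1. $g$ is entire of exponential type at most $\Omega$, and $\sup_{s\in\R}|g(s)|/(1+|s|)^d<\infty$ for an integer $d\ge0$.
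\item[] C2. $EY^2<\infty$, and $\Var(Y|X)>0$ almost surely.
\end{itemize}

\begin{thm}\label{thmA}
Assume C1 and C2, and let $\Omega<a<\ty(\mu)$. For each $x\in I$ there is $q_x\in PW_b$ such that $E\{q_x(X)v(X)\}=v(x)$ for all $v\in PW_a$. Take the one of least norm. Then
$$
\sqrt n\,(\hat g-g)\Longrightarrow\mathbb G\quad\text{in }C(I),
$$
where $\mathbb G$ is a centered Gaussian process with covariance $\Delta(x,x')=E\{\xi(x)\xi(x')\}$ and
$$
\xi(x)=\frac{Y\,D(Kq_x)(Z)-D(Kgq_x)(Z)}{K(x)} .
$$
For each $x\in I$, $\hat\Delta(x)\to\Delta(x,x)>0$ in probability. Moreover, for all $n$,
\begin{equation}\label{risk}
E\sup_I|\hat g-g|\le Cn^{-1/2}(EY^2+\|Kg\|^2)^{1/2},
\end{equation}
where $C$ depends only on $\mu,a,b,K$ and $I$.
\end{thm}

The theorem keeps the rate of (\ref{source}), replaces its centering by $g$, and holds jointly over an interval of $x$. The covariate need not have a density, and $x$ need not lie in its support. The proof uses normality of $U$ only through (\ref{unb}) and the boundedness of the exponential factor in (\ref{Sz}). It therefore applies to any known error law whose characteristic function $\varphi_U$ has no zero in $[-a-b,a+b]$, with $1/\varphi_U(\omega)$ in place of $e^{\omega^2/2}$.

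The second theorem covers light-tailed covariates and a larger class of regression functions. Fix $0\le\gamma<1/2$, $2\le\beta\le\infty$ and $M,b_0,c_0>0$. Let $\mathcal P$ be the set of laws in (\ref{model}) that satisfy the following conditions.
\begin{itemize}
\item[] C3. $|g^{(j)}(s)|\le M^{j+1}(j!)^\gamma e^{M|s|}$ for all $s\in\R$ and $j\ge0$.
\item[] C4. $\mu(ds)\ge f_\beta(s)ds$, where $f_\beta(s)=c_0\exp(-|s/b_0|^\beta)$ for finite $\beta$, and $f_\infty=c_01_{[-b_0,b_0]}$.
\item[] C5. $EY^4\le M$, and $\Var(Y|X)\ge1/M$ almost surely.
\end{itemize}
For $\beta=\infty$, C4 only asks for a density bounded below near the point of interest. Put
\begin{equation}\label{kappa}
\kappa=\frac{2-2\gamma-2/\beta}{3-2\gamma-4/\beta}\in(1/2,1].
\end{equation}

\begin{thm}\label{thmC}
Let $\Phi$ be the standard normal distribution function. Then
$$
\sup_{P\in\mathcal P}\sup_{t\in\R}\left|P\left(\frac{\check g-g(0)}{\widehat{\rm se}}\le t\right)-\Phi(t)\right|\to0,
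$$
and $\sup_{P\in\mathcal P}P(\widehat{\rm se}>n^{-\kappa/2+\eta})\to0$ for every $\eta>0$.
\end{thm}

The algorithm uses $\gamma$ but not $\beta,M,b_0$ or $c_0$, so its interval adapts to the tails of the covariate. For normal or heavier tails, $\kappa=1$ and the standard error is at most $n^{-1/2+o(1)}$. This applies, with $\gamma=0$, to the three test functions $x\sin x$, $x^2$ and $e^x$ with standard normal $X$ in the simulations of \cite{song}. For $\gamma=0$ and a compactly supported covariate, the bound is $n^{-1/3+o(1)}$.

\section{Limits of Extrapolation}

We first show that the threshold in Theorem \ref{thmA} is exact.

\begin{thm}\label{thmB}
Let $\Omega>\ty(\mu)$ and $\mu\{x\}=0$. Let $\vep$ be standard normal and independent of $X$. Then
$$
\sqrt n\,\inf_{\tilde g}\sup_gE|\tilde g-g(x)|\to\infty,
$$
where $g$ ranges over the functions of exponential type at most $\Omega$ with $\sup_\R|g|\le1$. This holds even if $\tilde g$ may use $\mu$ and $X_1,\ldots,X_n$.
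\end{thm}

By (\ref{risk}), the same quantity is bounded when $\Omega<\ty(\mu)$, for an estimator that sees only $(Y_i,Z_i)$. Hence, for $\Omega\ne\ty(\mu)$ and $\mu\{x\}=0$, root-$n$ estimation of $g(x)$ is possible with normal measurement error if and only if it is possible without it.

The exponent in Theorem \ref{thmC} is also exact.

\begin{thm}\label{thmD}
Let $M\ge10$, $c_0\le\{4\pi e(1+b_0^2)\}^{-1}$ and $\eta>0$. For large $n$ there are $P_{0n},P_{1n}\in\mathcal P$, with a common covariate law and standard normal $\vep$ independent of $X$, such that
\begin{enumerate}
\item[(i)] their regression functions differ at $0$ by at least $n^{-\kappa/2-\eta}$;
\item[(ii)] the total variation distance between the two laws of $(Y_i,Z_i)_{i\le n}$ tends to zero.
\end{enumerate}
Consequently, any confidence interval for $g(0)$ with asymptotic level $1-\alpha$ uniformly over $\mathcal P$ has length at least $n^{-\kappa/2-\eta}$ with $P_{0n}$-probability at least $1-2\alpha-o(1)$.
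\end{thm}

\section{Discussion}

The function $\Gamma$ mixes $g$ with the covariate distribution, which is why its form is unknown. The estimating equations depend on $\lambda$ in a known way whatever that distribution is. Once they are extrapolated, what remains is the stability of their solution. The exponential type decides whether the solution is Lipschitz in the equations. For light tails it is not, and the H\"older-type bound of Lemma \ref{lem3} produces the exponent $\kappa$.

Several questions remain. We do not treat the boundary case $\Omega=\ty(\mu)$, and we do not claim that $\Delta(x,x)$ is the efficient variance. Theorems \ref{thmC} and \ref{thmD} match only up to a factor $n^{o(1)}$. The algorithms need the smoothness parameters $(\Omega,d)$ or $\gamma$, and the first needs a value $a<\ty(\mu)$, which is no restriction under Krein's condition. The choices of $k$ and $N$ are asymptotic, and we have not studied finite-sample behavior.

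\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Put $S=ES_Z$. By (\ref{unb}), $\langle Sv,q\rangle=\int vq\,d\mu$.

We use three facts from complex analysis, all of which can be found in \cite{koosis}.
\begin{itemize}
\item[(F1)] Let $F\not\equiv0$ be bounded and analytic in a half-plane, and continuous up to its boundary. Then the boundary values of $\log|F|$ are Poisson integrable, and $\log|F|$ is at most their Poisson integral.
\item[(F2)] An entire function of exponential type that is bounded on one horizontal line is bounded on every horizontal line.
\item[(F3)] (\citealp{bm}) Let $H$ be entire of exponential type, with $\int(1+t^2)^{-1}\log^+|H(t)|dt<\infty$. For every $\eta>0$ there is an entire $W\not\equiv0$ of exponential type at most $\eta$ such that $W$ and $WH$ are bounded on $\R$.
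\end{itemize}

The next lemma is the main step towards Theorem \ref{thmA}. It yields a range condition of the kind that \cite{st} showed to be necessary for root-$n$ estimation in instrumental regression. The first part of its proof is the classical Cauchy transform argument of weighted approximation \citep[Chapter VI]{koosis}.

\begin{lem}\label{lem1}
Let $a<\min\{b,\ty(\mu)\}$. For every $\rho>0$ there is $C$ such that
$$
\sup_{z\in\mathbb C,\,|z|\le\rho}|v(z)|\le C\|Sv\|\qquad\text{for all }v\in PW_a .
$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem1}]
Fix $a'$ with $a<a'<\min\{b,\ty(\mu)\}$. Choose a real $v_0$ orthogonal to $PW_{a'}$ in $L^2(\mu)$, with $\|v_0\|_\mu=1$. For $\Im z>0$ put $F(z)=\int v_0(s)(s-z)^{-1}\mu(ds)$. Then $|F(z)|\le1/\Im z$, and $F\not\equiv0$ by Stieltjes inversion. By (F1), the function $\ell(t)=-\log|F(t+i)|\ge0$ satisfies $\int\ell(t)(1+t^2)^{-1}dt<\infty$.

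For $v\in PW_{a'}$, the real and imaginary parts of $s\mapsto\{v(s)-v(z)\}/(s-z)$ lie in $PW_{a'}$. Hence $v(z)F(z)=\int v(s)v_0(s)(s-z)^{-1}\mu(ds)$, and so
\begin{equation}\label{line}
|v(t+i)|\le\|v\|_\mu e^{\ell(t)} .
\end{equation}
Apply (F1) to $v(z)e^{-ia'(z-i)}$ in $\Im z<1$, and use $v(\bar z)=\overline{v(z)}$. For $z=s+iy$ this gives
\begin{equation}\label{eval}
|v(z)|\le\|v\|_\mu e^{G(z)},\qquad G(z)=a'(1+|y|)+\frac1\pi\int\frac{(1+|y|)\ell(t)\,dt}{(t-s)^2+(1+|y|)^2}.
\end{equation}
Since $1+t^2\le2(1+s^2)\{1+(t-s)^2\}$, we have $G(z)\le C(1+|z|)^3$. On a fixed nonreal ray from the origin, the denominator is at least $c(1+t^2)$, so $G(z)\le C(1+|z|)$ there.

By (\ref{eval}), $\|\cdot\|_\mu$ is a norm on $PW_{a'}$. Let $(\varphi_j)$ be an orthonormal sequence in $PW_{a'}$ whose span is dense for this norm. Bessel's inequality, applied to the functionals $\Re v(z)$ and $\Im v(z)$, gives $\sum_j|\varphi_j(z)|^2\le2e^{2G(z)}$. By Vitali's theorem, $H(z)=\sum_j\varphi_j(z)^2$ is entire. It has order at most three and grows at most exponentially on each nonreal ray. Divide the plane by nonreal rays into finitely many sectors of opening less than $\pi/3$. The Phragm\'en--Lindel\"of theorem in each sector shows that $H$ has exponential type. In the same way, (\ref{line}) gives $|H(t+i)|\le2e^{2\ell(t)}$.

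Now apply (F3) to $H(\cdot+i)$ with $\eta=(a'-a)/6$, translate back, and use (F2). We obtain $W\not\equiv0$ of type at most $\eta$ with $W$ and $WH$ bounded on $\R$. For real $s$ and $v\in PW_{a'}$, the expansion of $v$ in $(\varphi_j)$ gives $v(s)^2\le H(s)\|v\|_\mu^2$. Thus $\sup_\R|Wv|\le C\|v\|_\mu$. The function $W_1(z)=W(z)\overline{W(\bar z)}\sinc(\eta z)$ is real and bounded on $\R$, has type at most $3\eta$, and satisfies
\begin{equation}\label{mult}
\|W_1v\|_{L^2(\R)}\le C\|v\|_\mu,\qquad v\in PW_{a'} .
\end{equation}

Let $v\in PW_a$. Both $W_1v$ and $W_1^2v$ belong to $PW_{a'}\subset PW_b$. By (\ref{mult}) applied to $W_1v$,
$$
\|W_1v\|_\mu^2=\langle Sv,W_1^2v\rangle\le C\|Sv\|\,\|W_1v\|_\mu .
$$
Together with (\ref{eval}), this yields $|W_1(z)v(z)|\le Ce^{G(z)}\|Sv\|$. Take a circle about the origin, of radius larger than $\rho$, on which $W_1$ has no zero. The maximum principle completes the proof.
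\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
By Lemma \ref{lem1}, the map $Sv\mapsto v|_I$ extends continuously to the closure of the range of $S$. Extend it by zero on the orthogonal complement, which is $\ker S^*$. This defines a bounded operator $J:PW_b\to C(I)$. It is compact by Lemma \ref{lem1} and Montel's theorem. Write $(Jr)(x)=\langle r,q_x\rangle$. Then $S^*q_x=\psi_x$, and $q_x$ lies in the closure of the range of $S$. So $q_x$ is the function in the statement.

For every $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{ehr}
\|Jr\|_\infty\le\epsilon\|r\|+C_\epsilon\|S^*r\|,\qquad r\in PW_b .
\end{equation}
Otherwise there would be unit vectors $r_j$ with $S^*r_j\to0$ and $\|Jr_j\|_\infty\ge\epsilon$. A subsequence would converge weakly to a point of $\ker S^*$, contradicting the compactness of $J$.

By (\ref{Sz}), the Hilbert--Schmidt norm $\|S_z\|_{HS}$ is bounded uniformly in $z$. Hence $nE\|\hat S-S\|_{HS}^2\le C$. Recall that $u=Kg$, and put
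$$
R_i=S_{Z_i}(Y_iK-u),\quad\bar R=\frac1n\sum_iR_i,\quad d_n=\hat u-u,\quad r_n=\sqrt n(\hat S\hat u-\hat T).
$$
By (\ref{unb}), $ER_i=0$, and clearly $E\|R_i\|^2\le C(EY^2+\|u\|^2)$. Comparing the criterion at $\hat u$ and at $u$ gives
\begin{equation}\label{basic}
\|r_n\|^2+\|\hat u\|^2\le n\|\bar R\|^2+\|u\|^2 .
\end{equation}
Since $\bar R=\hat T-\hat Su$, we also have the identity
\begin{equation}\label{dec}
\sqrt n\,Sd_n=\sqrt n\bar R+r_n-\sqrt n(\hat S-S)d_n .
\end{equation}
The bound (\ref{risk}) follows from (\ref{basic}), (\ref{dec}), the Cauchy--Schwarz inequality and Lemma \ref{lem1}. Moreover $\|r_n\|$ and $\|d_n\|$ are $O_p(1)$, and $d_n(s)=O_p(n^{-1/2})$ for each $s\in\R$.

We show that the last two terms of (\ref{dec}) are negligible after applying $J$. The normal equation for $\hat u$ reads $\hat S^*r_n=-n^{-1/2}\hat u$. Therefore $\|S^*r_n\|=O_p(n^{-1/2})$, and (\ref{ehr}) gives $\|Jr_n\|_\infty=o_p(1)$.

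The functions $\psi_{\pi j/a}$, $j\in\mathbb Z$, form an orthogonal basis of $PW_a$. Let $\Pi_m$ project onto the span of those with $|j|\le m$. For fixed $m$ we have $\|\Pi_md_n\|=o_p(1)$, since only finitely many values of $d_n$ are involved. Put $\tau_m=E\|S_Z(1-\Pi_m)\|_{HS}^2$. Then $\tau_m\to0$ by dominated convergence, and $nE\|(\hat S-S)(1-\Pi_m)\|_{HS}^2\le\tau_m$. Split $d_n$ into $\Pi_md_n$ and $(1-\Pi_m)d_n$, and let first $n$ and then $m$ tend to infinity. This proves both
\begin{equation}\label{small}
\sqrt n\|(\hat S-S)d_n\|=o_p(1)\qquad\text{and}\qquad\frac1n\sum_i\|S_{Z_i}d_n\|^2=o_p(1).
\end{equation}
Applying $J$ to (\ref{dec}) now gives $\sqrt nd_n=J(\sqrt n\bar R)+o_p(1)$ in $C(I)$. The weak convergence follows from the central limit theorem in a separable Hilbert space, because $\langle R_1,q_x\rangle/K(x)$ is a copy of $\xi(x)$.

Next, $ED(Kq_x)(Z)=\langle SK,q_x\rangle=K(x)\ne0$. Conditioning on $(X,U)$ therefore gives
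$$
K^2(x)\Delta(x,x)\ge E[\Var(Y|X)\{D(Kq_x)(Z)\}^2]>0 .
$$

Finally, $\hat q_x$ minimizes $\|\hat S^*q-\psi_x\|^2+n^{-1/2}\|q\|^2$, and the value at $q_x$ is $O_p(n^{-1})+n^{-1/2}\|q_x\|^2$. Hence $\|\hat q_x\|^2\le\|q_x\|^2+o_p(1)$ and $\|S^*(\hat q_x-q_x)\|=o_p(1)$. Approximating $q_x$ from the range of $S$, we get $\langle\hat q_x-q_x,q_x\rangle=o_p(1)$. It follows that $\|\hat q_x-q_x\|=o_p(1)$. Since $S_{Z_i}(Y_iK-\hat u)=R_i-S_{Z_i}d_n$, the consistency of $\hat\Delta(x)$ follows from (\ref{small}) and the law of large numbers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
We claim that $v\mapsto v(x)$ is unbounded on $PW_\Omega$ for $\|\cdot\|_\mu$. If not, some $q\in L^2(\mu)$ satisfies $\int vq\,d\mu=v(x)$ for all $v\in PW_\Omega$. Take $\ty(\mu)<a'<\Omega$ and $0<\omega\le\Omega-a'$. For $v\in PW_{a'}$, the function $v(s)\{1-\cos\omega(s-x)\}$ lies in $PW_\Omega$ and vanishes at $x$. Since $PW_{a'}$ is dense, $q(s)\{1-\cos\omega(s-x)\}=0$ for $\mu$-almost all $s$. Two incommensurable values of $\omega$, together with $\mu\{x\}=0$, force $q=0$. This is a contradiction.

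Thus for any $B$ there is $v\in PW_\Omega$ with $\|v\|_\mu\le1$ and $v(x)\ge B$. For large $n$, both $g=\pm v/\sqrt n$ are admissible. The Kullback--Leibler divergence between the two laws of $(X_i,Y_i,Z_i)_{i\le n}$ is $2\|v\|_\mu^2\le2$. By the two-point bound \citep[Theorem 2.2]{tsy}, the maximal risk is at least $cB/\sqrt n$ for an absolute constant $c$. As $B$ is arbitrary, the theorem follows.
\end{proof}

In the next two lemmas and the proof of Theorem \ref{thmC}, constants depend only on $h$ and the parameters of $\mathcal P$, and $n$ is large. Note that $N=n^{o(1)}$, and that $C^k=o(N)$ for every $C$. We use the elementary bounds
\begin{equation}\label{elem}
j!\ge k^je^{-k},\qquad\sup_s|\pi_j(s)|e^{-cs^2}\le C^k\quad(j\le2k+1),
\end{equation}
and
\begin{equation}\label{coef}
\max_j\alpha_j^2\le C^k\int_{-1}^1\Big(\sum_{j=0}^k\alpha_jt^j\Big)^2dt .
\end{equation}
The last one follows by expanding in Legendre polynomials, whose coefficients grow at most geometrically with the degree. C4 also implies that the density of $Z$ satisfies
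\begin{equation}\label{fZ}
f_Z(z)\ge c\,\phi(z)\int_{-b_0}^{b_0}\cosh(zs)e^{-s^2/2}ds\ge c\,\phi(z).
\end{equation}
Put $A=EA_Z$, $\theta_j=k^{j/2}g^{(j)}(0)/j!$ for $0\le j\le k$, and $\varrho=E\{A_Z(Ye_0-\theta)\}$. For $v\in\R^{k+1}$ write $p_v=\sum_jv_j\pi_j$.

\begin{lem}\label{lem2}
Under C3 and C4,
\begin{enumerate}
\item[(a)] $\sup_z\|A_z\|\le C^k$;
\item[(b)] $|\Lambda^{-1}\theta|\le C^k$ and $|\varrho|\le n^{-2}$;
\item[(c)] $|v|^2\le C^kE(v^TA_Ze_0)^2$ for all $v\in\R^{k+1}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem2}]
By (\ref{mom}), $|D(\pi_j\phi_{h^2})(z)|\le C^j\phi_{h^2-1}(z)\{|\pi_j(z)|+E|\pi_j(V)|\}$. With (\ref{elem}), this proves (a).

C3 and (\ref{elem}) give $|\theta_j|\le C^kk^{-j(1/2-\gamma)}$. As $p_\theta$ is the Taylor polynomial of $g$, they also give
$$
|g(s)-p_\theta(s)|\le C^kk^{-k(1/2-\gamma)}|\pi_{k+1}(s)|e^{M|s|}.
$$
By (\ref{unb}), $\varrho_j=\int\pi_j\phi_{h^2}(g-p_\theta)d\mu$. Hence $|\varrho|\le C^kk^{-k(1/2-\gamma)}$ by (\ref{elem}). This proves (b), because $k\log k/L\to\infty$.

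For (c), put $G(z)=v^TA_ze_0$. Then $p_v(s)\phi_{h^2}(s)=\int G(z)\phi(z-s)dz$. The Cauchy--Schwarz inequality and (\ref{fZ}) give
$$
\{p_v(s)\phi_{h^2}(s)\}^2\le C\,EG^2(Z)\int\frac{\phi^2(z-s)}{\phi(z)}dz=Ce^{s^2}EG^2(Z).
$$
So $p_v^2\le C^kEG^2(Z)$ on $[-\sqrt k,\sqrt k]$, and (\ref{coef}) applies.
\end{proof}

\begin{lem}\label{lem3}
Let $\nu=(1/2-\gamma)/(1-\gamma-1/\beta)\in(0,1]$ and $\|\delta\|_*=|\Lambda^{-1}\delta|+\sqrt n|A\delta|$. Under C4, for all $\delta\in\R^{k+1}$,
$$
|\delta_0|\le C^kn^{-\kappa/2}\|\delta\|_*,\qquad|\delta|\le C^kn^{-\nu\kappa/2}\|\delta\|_* .
$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem3}]
We may assume $\|\delta\|_*=1$. Put $Q=\delta^TA\delta=\int p_\delta^2\phi_{h^2}d\mu$, so that $Q\le n^{-1/2}|\delta|$. Since $\beta\ge2$, we have $f_\beta\phi_{h^2}\ge C^{-k}$ on $|s|\le b_0k^{1/\beta}$. Rescaling this interval and using (\ref{coef}) gives the first of the bounds
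$$
|\delta_j|\le C^kQ^{1/2}k^{j(1/2-1/\beta)},\qquad|\delta_j|\le k^{-j(1/2-\gamma)} .
$$
The second holds because $|\Lambda^{-1}\delta|\le1$. In their geometric mean with weights $\nu$ and $1-\nu$, the powers of $k$ cancel. Thus $|\delta|\le C^kQ^{\nu/2}$. It follows that $Q^{1-\nu/2}\le C^kn^{-1/2}$. Since $\kappa=1/(2-\nu)$, this means $Q\le C^kn^{-\kappa}$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By Lemma \ref{lem2} and Chebyshev's inequality, for a suitable $C$ the event
$$
\sqrt n\|\tilde A-A\|\le C^k,\qquad\sqrt n|\tilde t-\tilde A\theta|\le C^k
$$
has probability tending to one uniformly over $\mathcal P$. We condition on the first half of the sample and assume this event. By Lemma \ref{lem3}, $\sqrt n|(\tilde A-A)v|\le\|v\|_*/2$ for every $v$. Hence
\begin{equation}\label{emp}
\|v\|_*\le2(|\Lambda^{-1}v|+\sqrt n|\tilde Av|).
\end{equation}

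Put $\delta=\tilde\theta-\theta$. The criterion in step (2) is at most $C^k$ at $\theta$, and therefore also at $\tilde\theta$. By (\ref{emp}) and Lemma \ref{lem3},
\begin{equation}\label{pilot}
|\tilde\theta|\le C^k,\qquad|\Lambda^{-1}\delta|\le C^k,\qquad|\delta|\le C^kn^{-\nu\kappa/2}.
\end{equation}

We next bound $|w|$. Lemma \ref{lem3} and (\ref{emp}) give $|e_0^Tv|\le\epsilon_n(|\Lambda^{-1}v|+\sqrt n|\tilde Av|)$ for all $v$, where $\epsilon_n=C^kn^{-\kappa/2}$. By the Hahn--Banach theorem, $e_0=\Lambda^{-1}y+\tilde Aw'$ with $|y|\le\epsilon_n$ and $|w'|\le\sqrt n\epsilon_n$. Thus $|\Lambda(e_0-\tilde Aw')|\le\epsilon_n$.

Suppose that $w'$ is not feasible for step (3). If $\tilde A$ is invertible, move from $w'$ along the segment to $\tilde A^{-1}e_0$. Otherwise, move along a ray parallel to a null vector of $\tilde A$. In both cases the left side of the constraint does not increase, and a feasible point is reached. At the first such point the constraint holds with equality. So the feasible set is nonempty. It is closed and excludes zero, and we conclude that
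\begin{equation}\label{wb}
0<|w|\le N\sqrt n\,\epsilon_n .
\end{equation}

From now on, moments are conditional on the first half of the sample. The $\zeta_i$ are i.i.d., and since $\theta_0=g(0)$,
$$
E\zeta_i-g(0)=(e_0-\tilde Aw)^T\delta+w^T(\tilde A-A)\delta+w^T\varrho .
$$
The constraint in step (3), (\ref{pilot}) and Lemma \ref{lem2}(b) yield
$$
\sqrt n\,|E\zeta_i-g(0)|\le C^k|w|\,(N^{-1}+n^{-\nu\kappa/2}+n^{-3/2}).
$$
Let $s_n^2=\Var\zeta_i$. Conditioning on $(X_i,U_i)$ and using C5 and Lemma \ref{lem2}(c), we get
$$
s_n^2\ge M^{-1}E(w^TA_Ze_0)^2\ge C^{-k}|w|^2 .
$$
Therefore $\sqrt n|E\zeta_i-g(0)|/s_n\to0$ uniformly.

By Lemma \ref{lem2}(a), C5 and (\ref{pilot}), $E(\zeta_i-E\zeta_i)^4\le C^k|w|^4$. The standardized fourth moment is thus at most $C^k=n^{o(1)}$. The Berry--Esseen theorem gives a normal approximation for the standardized mean with error $n^{-1/2+o(1)}$. Chebyshev's inequality shows that the sample variance divided by $s_n^2$ tends to one in probability, uniformly. This proves the first assertion. The second follows from $s_n\le C^k|w|$ and (\ref{wb}).
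\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
The bound on $c_0$ implies $f_\beta(s)\le\{4\pi(1+s^2)\}^{-1}$. Since $M\ge10$, C5 holds whenever $|g|\le1$ and $\vep$ is standard normal. We take $g=0$ under $P_{0n}$. If $\beta=2$, a standard Cauchy covariate and the constant alternative $n^{-1/2-\eta}$ suffice.

Let $\beta>2$. Fix $t>1/(3-2\gamma-4/\beta)$, and take even integers $m$ with $m\log m\sim tL$. Put
$$
R=m^{1-\gamma},\qquad B=b_0(2L)^{1/\beta},\qquad a_n=\Big(\frac B{16R}\Big)^m=n^{-t(1-\gamma-1/\beta)+o(1)} .
$$
For large $n$ we have $B\le R/2$. Let $\Psi$ be the probability density proportional to $\sinc^{m+4}(s/R)$. Its normalizing factor is bounded because $R\ge\sqrt m$, and its mass outside $[-R/2,R/2]$ tends to zero. Hence $W=1_{[-R,R]}*\Psi$ satisfies
$$
0\le W\le1,\qquad W\ge1/2\ \text{ on }[-B,B],\qquad W(s)\le CR(2R/|s|)^{m+4}\ \text{ for }|s|\ge2R .
$$

Let $\mathcal L_m$ be the Legendre polynomial with $\mathcal L_m(1)=1$. Under $P_{1n}$, take the regression function
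$$
g_1(s)=a_n(1+s^2)\mathcal L_m(s/B)W(s).
$$
Since $|\mathcal L_m(y)|\le\max(1,2|y|)^m$, we have $\sup_\R|g_1|\le CR^34^{-m}\le e^{-m}$. Also $g_1$ has exponential type at most $(m+4)/R\le2m^\gamma$. Bernstein's inequality gives $|g_1^{(j)}|\le2^jm^{\gamma j}e^{-m}\le2^j(j!)^\gamma$, so C3 holds. Since $|\mathcal L_m(0)|\ge1/(m+1)$, we have $|g_1(0)|\ge a_n/(2m+2)$. This proves (i) when $t$ is close enough to its lower limit.

For the common covariate density, take
$$
f(s)=\frac{c_n}{(1+s^2)W(s)}\ \text{ for }|s|\le B,\qquad f(s)=f_\beta(s)\ \text{ for }|s|>B .
$$
The mass outside $[-B,B]$ is $O(n^{-2})$, so the normalizing constant satisfies $1/(4\pi)\le c_n\le C$. Thus C4 holds.

Expand $\phi(y-g_1(s))/\phi(y)$ in Hermite polynomials of $y$. The chi-square divergence between the two laws of one observation is then
$$
\chi^2=\sum_{l\ge1}\frac1{l!}\int\frac{\{(g_1^lf)*\phi\}^2}{f*\phi}.
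$$
For bounded $F$, the Cauchy--Schwarz inequality gives $\int\{(Ff)*\phi\}^2/(f*\phi)\le\int F^2f$. The terms with $l\ge2$ therefore sum to at most
$$
\int g_1^4f\le a_n^4(1+B^2)^4+O(n^{-2})=o(n^{-1}),
$$
because $a_n\le n^{-\kappa/2}$ and $\kappa>1/2$. By the same inequality, the part of $g_1f$ outside $[-B,B]$ contributes $O(n^{-2})$ to an upper bound for the term $l=1$.

The remaining part of $g_1f$ is $F_n(s)=c_na_n\mathcal L_m(s/B)1_{[-B,B]}(s)$, whose moments of order less than $m$ vanish. By (\ref{fZ}), its contribution is at most a constant times
$$
\int\frac{(F_n*\phi)^2}{\phi}=\sum_{j\ge m}\frac1{j!}\Big(\int s^jF_n(s)ds\Big)^2\le Ca_n^2\frac{B^{2m+2}e^{B^2}}{m!}=n^{-t(3-2\gamma-4/\beta)+o(1)},
$$
where we used $B^2=o(L)$. This is $o(n^{-1})$ by the choice of $t$. Hence $n\chi^2\to0$, which proves (ii). Finally, by (ii), an interval with the stated level contains both $0$ and $g_1(0)$ with $P_{0n}$-probability at least $1-2\alpha-o(1)$.
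\end{proof}

\end{document}
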